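# A Short Proof of the Sample Complexity of the Initialized Sampler-Planner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jörke, Mu, Lee and Brunskill assign an equivalent index to a pilot dataset in a linear contextual bandit. Their main theorem states that this many samples can be deducted from the budget of the sampler-planner algorithm without losing its guarantee. We give a short proof of the theorem. One supermartingale, built from a reciprocal determinant, controls the planner. A second, built from a trace exponential, compares the planner directly with the sampler. The pilot is then handled by asking whether its index reaches half of the budget. For regularization $\lambda\ge1$, a pilot independent of the offline and evaluation contexts, and any valid least-squares confidence radius $\sqrt\beta$, a budget of $N=\widetilde\Omega(d\beta/\epsilon^2)$ yields an $\epsilon$-optimal policy. Any number $M\ge N$ of offline contexts suffices, which removes a factor $d/\lambda$ from the original requirement.

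**Keywords:** linear contextual bandits, experimental design, pilot data, supermartingales

## 1 Introduction

An experimenter who has already run a pilot study would like to know how much of the main study can be skipped. Jörke et al. [5] address this question for linear contextual bandits in which data must be gathered by one fixed policy. They build on the sampler-planner of Zanette et al. [12], which designs such a policy from $M$ offline contexts and plays it for $N$ rounds. The pilot is assigned an equivalent index $\widetilde n$, and Theorem 1 of [5] asserts that $N-\widetilde n$ further rounds are enough.

The proof is omitted from [5], where it is described as a bound on the initialized planner's cumulative uncertainty followed by the analysis of [12]. That analysis combines an elliptical potential bound, a reversed Bernstein inequality for martingales, a count of policy switches, and separate matrix concentration lemmas for the planner and the sampler. The switch count is the source of the requirement that $M$ exceed $N$ by a factor of about $d/\lambda$. Related analyses concern other algorithms and do not treat the equivalent index. Zhang et al. [13] reduce the number of offline contexts using a modified planner and a new matrix inequality. Pacchiano et al. [9] compare planner and sampler data for general function classes, and output a mixture of optimistic policies.

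In this work, we prove the theorem of [5] for the unchanged algorithm in three short steps.

1. The reciprocal of the planner's determinant shrinks in expectation at a rate given by the *population* uncertainty. This replaces both the potential bound and the reversed Bernstein inequality.
2. A single supermartingale runs through the planner's steps and then the sampler's, and the conditional means of the two phases cancel. This replaces both concentration lemmas and the switch count.
3. If the index reaches half of the budget, the pilot alone is informative enough. Otherwise the new data alone are. The two runs of the planner are never spliced together, and no union bound over indices is needed.

The proof uses no lemma from [5] or [12] and cites no matrix concentration theorem. Beyond the confidence bound that defines $\beta$, it quotes only the Hoeffding and Golden–Thompson inequalities.

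The techniques have well-known origins. Step 1 is an exponential form of the elliptical potential argument, and its treatment of determinant doubling comes from Abbasi-Yadkori et al. [1]. Step 2 uses the method of Ahlswede and Winter [2], in the supermartingale form found in Tropp [11]. It could also be derived from known Chernoff bounds for adapted matrices, such as [6, Lemma 10]. Our contribution is the arrangement of these ideas into a short proof.

## 2 Setting

Contexts $s$ are drawn from a distribution $\mu$. An action $a\in\mathcal A_s$ has a known feature vector $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$, and earns reward $\phi(s,a)^\top\theta^\star+\eta$. A dataset with features $\phi_t$ and rewards $r_t$ determines

$$\widehat\Sigma=\lambda I+\sum_t\phi_t\phi_t^\top,\qquad \hat\theta=\widehat\Sigma^{-1}\sum_t\phi_tr_t,\qquad \widehat\pi(s)=\operatorname*{argmax}_{a\in\mathcal A_s}\phi(s,a)^\top\hat\theta .$$

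Maxima over actions are assumed to be attained, with ties broken by a fixed rule. We fix $\delta\in(0,1)$ and $\lambda\ge1$ throughout.

**Initial Data:** We are given a pilot $\mathcal D_{\rm init}$ of size $N_{\rm init}$, offline contexts $\mathcal C_{\rm offline}=(s_1,\dots,s_M)$, and a set $\mathcal C_{\rm eval}$ of $N_{\rm eval}\ge1$ evaluation contexts. The subscript "init" refers to the pilot. The subscript "after" on $\widehat\Sigma,\hat\theta,\widehat\pi$ refers to the pilot together with the newly collected data.

**Assumptions:** The pilot, $\mathcal C_{\rm offline}$ and $\mathcal C_{\rm eval}$ are independent. Every context is a fresh draw from $\mu$, and policies use fresh randomness. The pilot's policy may adapt to its own history, including rewards. The noise is 1-sub-Gaussian given the past and the current context and action.

**Uncertainty:** For a positive definite matrix $A$, let

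$$w(s,A)=\max_{a\in\mathcal A_s}\|\phi(s,a)\|_{A^{-1}},\qquad u(A)=\mathbb E_{s\sim\mu}\,w(s,A),$$

and let $\overline u(A)$ be the average of $w(s,A)$ over $\mathcal C_{\rm eval}$. We have $w(s,A)\le1$ whenever $A\succeq\lambda I$, and

$$A\preceq cB\quad\Longrightarrow\quad w(s,B)\le\sqrt c\;w(s,A). \tag{1}$$

In particular, $u$ and $\overline u$ do not increase when their argument grows.

**Confidence Radius:** The parameter $\beta$ is not defined in [5]. It is inherited from [12], where it is the squared confidence radius of least squares. Accordingly, we call a number $\beta$ *valid* if, with probability at least $1-\delta/2$,

$$|\phi(s,a)^\top(\hat\theta_{\rm after}-\theta^\star)|\le\sqrt\beta\,\|\phi(s,a)\|_{\widehat\Sigma_{\rm after}^{-1}}\qquad\text{for all }(s,a). \tag{2}$$

For every pilot, a valid choice is

$$\sqrt\beta=\sqrt{d\log\big(1+(N_{\rm init}+N)/\lambda\big)+2\log(2/\delta)}+\sqrt\lambda\|\theta^\star\|_2 . \tag{3}$$

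If the pilot's actions do not depend on rewards, another valid choice is

$$\sqrt\beta=\min\Big\{\sqrt{2\log(4K/\delta)},\ 2\sqrt{2d\log6+2\log(2/\delta)}\Big\}+\sqrt\lambda\|\theta^\star\|_2, \tag{4}$$

where $K\le\infty$ counts the context-action pairs. Up to constants, (4) is the radius of [12], and (3) matches its second branch up to a logarithm. Section 5 verifies these standard formulas. It also shows that the theorem would be false if the first branch of (4) were used for reward-adaptive pilots.

## 3 Algorithm

We restate the algorithm of [5, 12]. As in those papers, $N\le M$ and $\alpha=N/M$.

### 3.1 Sampler-Planner Algorithm

The *planner* receives a matrix $\Sigma_1\succeq\lambda I$ and contexts $s_1,\dots,s_k$. It sets $\underline\Sigma_0=\Sigma_1$ and performs the following steps for $j=1,\dots,k$.

1. Set $\underline\Sigma_j=\Sigma_j$ if $\det\Sigma_j>2\det\underline\Sigma_{j-1}$, and $\underline\Sigma_j=\underline\Sigma_{j-1}$ otherwise.
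2. Define the policy $\pi_j(s)=\operatorname{argmax}_{a\in\mathcal A_s}\|\phi(s,a)\|_{\underline\Sigma_j^{-1}}$.
3. Set $x_j=\phi(s_j,\pi_j(s_j))$ and $\Sigma_{j+1}=\Sigma_j+\alpha x_jx_j^\top$.

The *sampler* then runs for $n=\lceil\alpha k\rceil$ rounds. In each round it receives a fresh context and plays $\pi_j$ for a uniformly random $j\in[k]$. We write $y_1,\dots,y_n$ for the resulting features and set $\Sigma'=\Sigma_1+\sum_ty_ty_t^\top$.

### 3.2 Initialization Strategy

A *reference run* of the planner starts from $\lambda I$, reads $\mathcal C_{\rm offline}$, and produces matrices $\lambda I=R_1\preceq\dots\preceq R_M$. Let $\widetilde m$ be the largest $m\in[M]$ that passes the test

$$\overline u(\widehat\Sigma_{\rm init})+\tau\le\overline u(R_m),\qquad \tau=2\sqrt{\frac{\lambda\log(8M/\delta)}{2N_{\rm eval}}}, \tag{5}$$

with $\widetilde m=0$ if none does. The equivalent index is $\widetilde n=\alpha\widetilde m$.

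The planner is then restarted from $\Sigma_1=\widehat\Sigma_{\rm init}$ on the contexts $s_{\widetilde m+1},\dots,s_M$. The sampler therefore runs for $N-\widetilde n$ rounds, rounded up, and $\widehat\Sigma_{\rm after}=\Sigma'$.

## 4 Main Result

Define

$$L=d\log(1+N/\lambda)+\log(8/\delta),\qquad \kappa=4+\frac{8\log(8d/\delta)}{\lambda}.$$

**Theorem 1.** *Under the assumptions of Section 2, let $\lambda\ge1$, let $M\ge N$, and let $\beta$ be valid. Run the initialized planner for $M-\widetilde m$ steps and the sampler for $\lceil N-\widetilde n\rceil$ rounds. If $N\ge24\kappa\beta L/\epsilon^2$, then with probability at least $1-\delta$,*

$$\mathbb E_{s\sim\mu}\Big[\max_{a\in\mathcal A_s}\phi(s,a)^\top\theta^\star-\phi(s,\widehat\pi_{\rm after}(s))^\top\theta^\star\Big]\le\epsilon .$$

This contains Theorem 1 of [5]. That theorem takes $\lambda\in(\Omega(\log(d/\delta)),d]$, and we read the lower bound as including $\lambda\ge1$, as it does for $\delta\le1/2$ and an implied constant of at least 2. In this range $\kappa=O(1)$ and $L=O(d\log(2+N))$, so our condition is $N=\widetilde\Omega(d\beta/\epsilon^2)$. The further hypotheses $M=\widetilde\Omega(d^2\beta/(\lambda\epsilon^2))$ and $\epsilon\le1$ are not needed.

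Both lemmas below concern one run of Section 3.1, with a fixed starting matrix $\Sigma_1\succeq\lambda I$, a fixed length $1\le k\le M$, and i.i.d. contexts. We write $\mathbb E_j$ for expectation given everything before step $j$.

**Lemma 2 (Planner).** *With probability at least $1-\delta/8$, we have $u(\Sigma_k)^2\le 3L/(\alpha k)$.*

*Proof.* The eigenvalues of $\underline\Sigma_j^{-1}\Sigma_j$ are at least 1 and their product is at most 2. Hence $\underline\Sigma_j\preceq\Sigma_j\preceq2\underline\Sigma_j$, and

$$\|x_j\|_{\Sigma_j^{-1}}^2\ge\tfrac12\|x_j\|^2_{\underline\Sigma_j^{-1}}=\tfrac12w(s_j,\underline\Sigma_j)^2\ge\tfrac12w(s_j,\Sigma_j)^2 .$$

Since $1/(1+z/2)\le1-z/3$ for $z\in[0,1]$, it follows that

$$\mathbb E_j\frac{\det\Sigma_j}{\det\Sigma_{j+1}}=\mathbb E_j\frac1{1+\alpha\|x_j\|^2_{\Sigma_j^{-1}}}\le1-\frac\alpha3\,\mathbb E_j\,w(s_j,\Sigma_j)^2\le e^{-\alpha u(\Sigma_j)^2/3},$$

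where the last step uses Jensen's inequality. The tower rule gives

$$\mathbb E\bigg[\frac{\det\Sigma_1}{\det\Sigma_{k+1}}\exp\Big(\frac\alpha3\sum_{j=1}^ku(\Sigma_j)^2\Big)\bigg]\le1 .$$

Now $u(\Sigma_j)\ge u(\Sigma_k)$ for $j\le k$, and $\Sigma_{k+1}\preceq\Sigma_1+NI\preceq(1+N/\lambda)\Sigma_1$. Therefore $\mathbb E\,e^{\alpha k\,u(\Sigma_k)^2/3}\le(1+N/\lambda)^d$, and Markov's inequality finishes the proof. ∎

The next proof uses the Golden–Thompson inequality [3, 10]: $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for real symmetric matrices $A$ and $B$.

**Lemma 3 (Sampler).** *With probability at least $1-\delta/8$, we have $\Sigma_{k+1}\preceq\kappa\Sigma'$.*

*Proof.* Regard the planner and the sampler as one process with $k+n$ steps. Put $X_j=x_jx_j^\top$, $\bar X_j=\mathbb E_jX_j$ and $Y_t=y_ty_t^\top$. The sampler plays a uniformly random $\pi_j$, so every $Y_t$ has conditional mean $\bar Y=\frac1k\sum_j\bar X_j$. Define the increments

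$$Z_j=\tfrac\alpha8(X_j-2\bar X_j)\quad(j\le k),\qquad Z_{k+t}=\tfrac14(\bar Y-2Y_t)\quad(t\le n).$$

Expanding the squares and using $X_j^2\preceq X_j$ and $Y_t^2\preceq Y_t$, we obtain

$$\begin{aligned}
\mathbb E_j[Z_j+Z_j^2]&=-\tfrac\alpha8\bar X_j+\tfrac{\alpha^2}{64}\,\mathbb E_jX_j^2\preceq0,\\
\mathbb E_{k+t}[Z_{k+t}+Z_{k+t}^2]&=-\tfrac14\bar Y+\tfrac14\,\mathbb E_{k+t}Y_t^2-\tfrac3{16}\bar Y^2\preceq0 .
\end{aligned}$$

Every increment satisfies $Z_i\preceq I$, and $e^z\le1+z+z^2$ for $z\le1$. Thus $\mathbb E_ie^{Z_i}\preceq I$. By Golden–Thompson, the partial sums $S_i=Z_1+\dots+Z_i$ satisfy

$$\mathbb E_i\operatorname{tr}e^{S_i}\le\operatorname{tr}\big(e^{S_{i-1}}\,\mathbb E_ie^{Z_i}\big)\le\operatorname{tr}e^{S_{i-1}} .$$

Hence $\mathbb E\operatorname{tr}e^{S_{k+n}}\le d$. By Markov's inequality, $S_{k+n}\preceq\log(8d/\delta)I$ with probability at least $1-\delta/8$.

In this sum the conditional means cancel, up to a rounding term with a favorable sign:

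$$8S_{k+n}=(\Sigma_{k+1}-\Sigma_1)-4(\Sigma'-\Sigma_1)+2(n-\alpha k)\bar Y\succeq\Sigma_{k+1}-4\Sigma' .$$

Since $\Sigma'\succeq\lambda I$, we conclude that $\Sigma_{k+1}\preceq4\Sigma'+8\log(8d/\delta)I\preceq\kappa\Sigma'$. ∎

*Proof of Theorem 1.* Let $h=\lceil M/2\rceil$. We show that

$$u(\widehat\Sigma_{\rm after})^2\le6\kappa L/N \tag{6}$$

with probability at least $1-\delta/2$. Because $\overline u(R_m)$ is nonincreasing in $m$, the test (5) is passed by exactly the indices $m\le\widetilde m$.

*Case $\widetilde m\ge h$: the pilot is enough.* We use two events, both defined without conditioning on $\widetilde m$. By Lemma 2 for the first $h$ steps of the reference run, $u(R_h)^2\le6L/N$ except with probability $\delta/8$. Next, given the pilot and $\mathcal C_{\rm offline}$, the differences $w(s,\widehat\Sigma_{\rm init})-w(s,R_h)$ for $s\in\mathcal C_{\rm eval}$ are i.i.d. in $[-1,1]$. By Hoeffding's inequality [4],

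$$u(\widehat\Sigma_{\rm init})-u(R_h)\le\overline u(\widehat\Sigma_{\rm init})-\overline u(R_h)+\tau$$

except with probability $e^{-N_{\rm eval}\tau^2/2}=(\delta/8M)^\lambda\le\delta/8$. If $\widetilde m\ge h$, then $h$ passes the test and the right side is at most 0. On these two events we then have $u(\widehat\Sigma_{\rm after})\le u(\widehat\Sigma_{\rm init})\le u(R_h)$, which gives (6).

*Case $\widetilde m<h$: the new data are enough.* Fix the pilot and $\mathcal C_{\rm eval}$. For $m<M$, the event $\{\widetilde m\le m\}$ says that $m+1$ fails the test, and so it depends only on $s_1,\dots,s_m$. Thus $\widetilde m$ is a stopping time, and given its value the remaining $k=M-\widetilde m>M/2$ contexts are still i.i.d. from $\mu$. Apply both lemmas to the restarted planner, and use (1). Except with conditional probability $\delta/4$,

$$u(\widehat\Sigma_{\rm after})^2\le\kappa\,u(\Sigma_{k+1})^2\le\kappa\,u(\Sigma_k)^2\le\frac{3\kappa L}{\alpha k}\le\frac{6\kappa L}N .$$

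Each case contributes at most $\delta/4$ to the failure probability of (6). Hence (2) and (6) hold together with probability at least $1-\delta$. In each context, the greedy action loses at most twice the largest prediction error. The suboptimality is therefore at most

$$2\sqrt\beta\,u(\widehat\Sigma_{\rm after})\le\sqrt{24\kappa\beta L/N}\le\epsilon . \qquad ∎$$

Without a pilot, the two lemmas give (6) with 3 in place of 6. Skipping $\widetilde n$ rounds thus costs a factor of two in this bound.

## 5 The Confidence Radius

This section concerns only the value of $\beta$ and plays no part in the proof above.

**Validity of (3):** Theorem 2 of [1] applies to any adaptively chosen features with conditionally 1-sub-Gaussian noise. It states that with probability at least $1-\delta/2$, simultaneously for all sample sizes,

$$\|\hat\theta-\theta^\star\|_{\widehat\Sigma}\le\sqrt{\log(\det\widehat\Sigma/\lambda^d)+2\log(2/\delta)}+\sqrt\lambda\|\theta^\star\|_2 .$$

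We use at most $N_{\rm init}+N$ samples, so $\det\widehat\Sigma/\lambda^d\le(1+(N_{\rm init}+N)/\lambda)^d$. Cauchy–Schwarz gives (2).

**Validity of (4):** Neither the planner nor the sampler reads rewards. If the pilot does not either, we may condition on all contexts and actions. For any vector $v$,

$$v^\top(\hat\theta-\theta^\star)=\sum_t\big(v^\top\widehat\Sigma^{-1}\phi_t\big)\eta_t-\lambda v^\top\widehat\Sigma^{-1}\theta^\star .$$

The sum is sub-Gaussian with variance proxy at most $\|v\|^2_{\widehat\Sigma^{-1}}$. The last term has magnitude at most $\sqrt\lambda\|\theta^\star\|_2\|v\|_{\widehat\Sigma^{-1}}$. A union bound over the $K$ features gives the first branch of (4). A union bound over a $\frac12$-net of the unit sphere of $\|\cdot\|_{\widehat\Sigma^{-1}}$, of size at most $6^d$, gives the second.

**Reward-Adaptive Pilots:** Adaptivity is known to invalidate fixed-design confidence bounds; see [7] and the exercises of [8, Chapter 20]. The same selective-stopping idea shows that the restriction on (4) cannot be dropped.

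**Proposition 4.** *Fix $\delta$, and let $\lambda=\Theta(\log d)$, $N\le d^2/2$ and $M\ge N$. There is a family of instances with $K=d+2$, $\|\theta^\star\|_2=1/10$, a reward-adaptive pilot of size $2d^2$, and a choice of $N_{\rm eval}$, for which $\widehat\pi_{\rm after}$ has suboptimality $1/10$ with probability tending to 1 as $d\to\infty$.*

On these instances (4) gives $\beta=O(\log d)$. Using that value would wrongly promise suboptimality $1/20$ with $N=\widetilde O(d)$.

*Proof.* Take one context, with features $0,e_1,\dots,e_d$ and $v=d^{-1/2}(1,\dots,1)$. Let $\theta^\star=-v/10$, and let the noise be standard Gaussian. For each $i$, the pilot plays $e_i$ for $d$ rounds. If the average reward is below $-1/(10\sqrt d)$, it plays $e_i$ for $d$ more rounds. Otherwise it plays $0$ for $d$ rounds.

With one context, $\overline u=u$. We have $u(\widehat\Sigma_{\rm init})^2\le1/d$, whereas

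$$u(R_M)^2\ge\max_i(R_M^{-1})_{ii}\ge\frac{d}{\operatorname{tr}R_M}\ge\frac1{\lambda+d/2}.$$

Choose $N_{\rm eval}$ so that $\tau\le1/(10\sqrt d)$. For large $d$ we then have $\widetilde m=M$, so no new data are collected.

Let $g_i,g_i'$ be independent standard Gaussians. Put $\xi_i=g_i$ if $g_i\ge0$, and $\xi_i=(g_i+g_i')/2$ otherwise. The coordinates of the estimate are i.i.d. and can be written as $\sqrt d\,\hat\theta_i=(1-O(\lambda/d))(\xi_i-1/10)$. Since $\mathbb E\xi_i=1/(2\sqrt{2\pi})>1/10$, the law of large numbers shows that $v^\top\hat\theta$ converges in probability to a positive constant. Meanwhile $\max_i|\hat\theta_i|\to0$ in probability. With probability tending to 1, the greedy policy therefore plays $v$, whose mean reward is $-1/10$, instead of $0$. ∎

## 6 Conclusion

The guarantee for the initialized sampler-planner follows from two supermartingales and a case distinction at half of the budget. The argument covers every $\lambda\ge1$ and every valid confidence radius, and it needs only as many offline contexts as the online budget $N$. Like the original theorem, it shows that deducting $\widetilde n$ samples is safe. Whether a larger deduction is possible for a given pilot is a separate question.
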